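# Learning and Solving Multi-Model MDPs with Few States and Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-model Markov decision process (MMDP) asks for one Markov policy that performs well on average over a distribution of MDPs. In practice, one samples training models from the distribution and optimizes over them by local search. We show how well either step can be done. For $S$ states, $A\ge2$ actions, and time-homogeneous transitions, the minimax number of training models grows with the horizon $T$ as $(\log T)^{(1+o(1))\kappa}$, where $\kappa=(3A-1)S^3/6$ and $o(1)$ vanishes as $S$ grows. This improves the horizon dependence of the usual union bound from linear to polylogarithmic, and it rules out horizon-free guarantees. For fixed $S$ and $A$, a globally near-optimal policy can be computed in quasi-polynomial time, however many models there are. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary even to distinguish a return near 1 from a return near 0. The proofs combine an entrywise perturbation bound for controlled Markov chains with a construction that attains it on average.

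## 1 Introduction

Markov decision processes (MDPs) describe sequential decisions in inventory control, healthcare, and reinforcement learning, but their parameters are rarely known. Multi-model MDPs (MMDPs) represent this uncertainty by a distribution over models and maximize the mean return over Markov policies [3, 4]. Such policies depend only on the state and the time, which makes them easy to deploy.

Su [1, Chapter 2] and Su and Petrik [2] solve MMDPs in two steps. They sample training models from a posterior distribution. They then run Coordinate Ascent Dynamic Programming (CADP), which reaches a local maximum, and evaluate its policy on separate test models. This leaves two questions open. How many training models guarantee a good test return? Can an efficient algorithm replace the local guarantee by a global one, at least when the state space is small?

The standard answers come from counting the $A^{ST}$ Markov policies. For fixed $S$ and $A$, this gives $O(T)$ training models and $2^{O(T)}$ time. One might expect the horizon to be irrelevant, because a transition function has only $S^2A$ parameters.

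Our main contribution is to show that the truth lies between these possibilities and to identify the exponent. Define
$$\kappa=\frac{(3A-1)S^3}{6},\qquad \kappa^+=\kappa+6S^2A,\qquad \kappa^-=\Big(1-\frac{C}{\sqrt S}\Big)\kappa,$$
where $C$ is a sufficiently large absolute constant. Table 1 summarizes the results.

| | Counting policies | Upper bound | Lower bound |
|---|---|---|---|
| Training models (Theorem 6.1) | $O(T)$ | $(\log T)^{\kappa^+}$ | $(\log T)^{\kappa^-}$ |
| Planning time (Theorem 7.1) | $2^{O(T)}$ | $\exp((\log T)^{\kappa^+})$ | $\exp((\log T)^{\kappa^-/8})$ |

*Table 1: Bounds for fixed accuracy, fixed large $S$, and fixed $A\ge2$. Polynomial factors in the input size are omitted. Only the lower bound on time is conditional.*

When $S$ and $A$ may grow with $T$, the number of models is $\min\{T,(\log T)^{S^3A}\}^{\Theta(1)}$ (Theorem 6.2). Polynomial dependence on the horizon is therefore unavoidable with two actions and about $(\log T)^{1/3}$ states.

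Section 2 reviews related work, and Section 3 defines the framework. Section 4 proves the perturbation bound, and Section 5 gives the matching construction. Sections 6 and 7 apply them to learning and planning.

**Notation.** A tilde marks a random variable. Logarithms are natural unless a base is shown.

## 2 Related Work

**Multi-model MDPs.** Solving MMDPs exactly is NP-hard [3, 4], and related problems in partially observable MDPs are hard to approximate [5]. These results do not address a fixed state space with time-homogeneous transitions. In that case, a model has too few transitions to store a combinatorial instance directly.

**Learning from sampled MDPs.** The closest statistical work concerns history-dependent policies. Tamar, Soudry, and Zisselman [6] give generalization bounds and an example with $2T+1$ states that needs exponentially many models. The last step of our lower bound, hiding a random label in each model, is the standard one that they also use. Rimon, Tamar, and Adler [7] give bounds for priors with a Hölder-continuous density. We allow arbitrary priors and compete with Markov policies. For learning a single tabular MDP from episodes, the horizon can be eliminated entirely [8, 9]. Our lower bound shows that the analogous statement fails for MMDPs.

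**Perturbed Markov chains.** Small relative errors in a homogeneous chain cause small relative errors in its stationary distribution, regardless of the mixing time [10, 11]. A Markov policy induces an inhomogeneous chain, to which these results do not apply.

**The coin problem.** Our techniques are closest to work on constant-width branching programs. Brody and Verbin [12] showed that such programs of length $T$ can detect a bias of $1/\mathrm{polylog}(T)$ and nothing much smaller. Steinberger [13] sharpened the exponent to the width minus two. Charging that exponent to every transition probability would give about $S^3A$ in place of $\kappa$, so we need a separate exponent for each one. The conditioning in Lemma 4.5 follows the random restriction idea of [12, 13]. Inequality (2) is a relative of the weight lemma in [14]. Lemma 5.4 implements the classical AND–OR amplification [12, 15, 16].

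## 3 Framework: Multi-model MDPs

All models share a horizon $T\ge2$, a set of $S$ states, the actions $\{0,\dots,A-1\}$, and an initial distribution. As in [1], a *model* $m$ has a transition function $p^m$ that does not depend on time and rewards $r^m_t(s,a)$ that may. We assume that rewards lie in $[0,1]$. All our lower bounds use one known reward function that depends only on the state.

A *Markov policy* $\pi\in\Pi$ is a sequence of decision rules $\pi_t$ that map states to actions. Randomized Markov policies are mixtures of these and add nothing. The normalized *return* in a model $m$, and under a distribution $\lambda$ over models, is
$$\rho^m(\pi)=\frac1T\,\mathbb E^{\pi,p^m}\Big[\sum_{t=1}^T r_t^m(\tilde s_t,\tilde a_t)\Big],\qquad \rho^\lambda(\pi)=\mathbb E^\lambda\big[\rho^{\tilde m}(\pi)\big].$$

**Learning.** A learner receives exact descriptions of $n$ independent models from $\lambda$ and outputs a policy $\tilde\pi$. Let $n^\star(S,A,T,\varepsilon)$ be the least $n$ for which some learner satisfies
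$$\mathbb E\big[\rho^\lambda(\tilde\pi)\big]\ge\max_{\pi\in\Pi}\rho^\lambda(\pi)-\varepsilon\qquad\text{for every }\lambda .$$

**Planning.** A planner receives a finitely supported $\lambda$ with rational data, and $T$ in unary. It seeks a policy whose return is within $\varepsilon$ of $\rho^\star=\max_{\pi\in\Pi}\rho^\lambda(\pi)$.

## 4 Error Bounds

This section bounds how strongly a Markov policy can amplify an error in each transition probability.

**Definition 4.1.** An *entry* is a triple $e=(s,a,s')$, and it lies in the *row* $(s,a)$. Fix an ordering of the $d=S^2A$ entries. A transition function $p$ *agrees* with the ordering if $p(e)$ is non-increasing along it.

Let $j(e)\in\{1,\dots,S\}$ be the position of $e$ among the entries of its row. The *$e$-support* of any row $(x,b)$ is the set of states $y$ such that $(x,b,y)$ comes no later than $e$. Let $c(e)$ be the largest number of rows with pairwise disjoint $e$-supports. Define
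$$w(e)=\min\{S-j(e)+1,\ c(e)\},\qquad L=\lceil (S+2)\log_2(2T)\rceil,\qquad \Lambda=8SL.$$

**Theorem 4.2.** *Suppose that $p$ and $p'$ agree with the same ordering. Under any Markov policy, the total variation distance between their state distributions at any time $t\le T$ is at most*
$$\sum_e|p(e)-p'(e)|\cdot\min\Big\{T,\ \frac{\Lambda^{w(e)+3}}{\min\{p(e),p'(e)\}}\Big\}.\tag{1}$$
*Moreover, $\sum_e w(e)\le\kappa+S^2A$.*

Informally, $w(e)$ bounds the number of states in which a policy can retain information while it experiments with $e$. Each such state amplifies an error by one factor of $\Lambda$.

### 4.1 Variation of the Value Function

Consider an inhomogeneous Markov chain $\tilde x_0,\dots,\tilde x_H$ with $H\le T$ on at most $S$ states. For a function $f$ with values in $[0,1]$, let $v_t(x)$ be the expectation of $f(\tilde x_H)$ when the chain starts from $x$ at time $t$. Then $\tilde z_t=v_t(\tilde x_t)$ is a martingale. Some transitions $(t,x,x')$ are designated as *marked*.

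A *segment* consists of a starting point $(t_0,x_0)$ with $t_0<H$ and sets $U_t$ of *live* states for $t>t_0$, where $U_H=\emptyset$. It ends at $\tilde\tau=\min\{t>t_0:\tilde x_t\notin U_t\}$. Its *width* is $\max_t|U_t|$. Its *displacement* and *variation* are
$$D=\mathbb E|\tilde z_{\tilde\tau}-\tilde z_{t_0}|,\qquad V=\mathbb E\sum_{t_0\le t<\tilde\tau}\mathbf 1[(t,\tilde x_t,\tilde x_{t+1})\text{ is marked}]\,|\tilde z_{t+1}-\tilde z_t|.$$

The first lemma removes one live state at a time.

**Lemma 4.3.** *Suppose that every segment of width at most $k_0$ satisfies $V\le KD+3T2^{-L}$. Then, for $k_0\le k\le S$, every segment of width at most $k$ satisfies $V\le\Lambda^{k-k_0}KD+1$.*

*Proof.* We show that a bound $V\le KD+\delta$ for width $k-1$, with $\delta\ge2^{-L}$, implies $V\le\Lambda KD+2T\delta$ for width $k$. The lemma follows because $(2T)^S\cdot3T2^{-L}\le1$.

*One round.* Let $t_1$ be the first time with $\mathbb P[\tilde\tau>t_1]\le1/2$. A *round* runs until $\tilde\tau_1=\min\{\tilde\tau,t_1\}$. Denote its displacement by $D'$. Set $h_{t_0}=x_0$, and for $t_0<t<t_1$ choose $h_t\in U_t$, so that
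$$g_t:=\mathbb P[\tilde\tau_1>t,\ \tilde x_t=h_t]\ge\frac1{2k},\qquad t_0\le t<t_1 .$$
Cut the round at its visits to the points $(t,h_t)$. The piece starting at $(t,h_t)$ is a segment with live sets $U_u\setminus\{h_u\}$ for $t<u<t_1$ and empty live sets afterwards. Its width is at most $k-1$. Denote its displacement by $D_t$. We claim that
$$\sum_tg_t^2D_t\le2D'.\tag{2}$$

Run two independent copies of the round, and let $\tilde y,\tilde y'$ be their stopped martingales. The copies *meet* at $t<t_1$ if both are still running and at $h_t$. This has probability $g_t^2$. Let $\tilde\sigma(t)$ be the next meeting time, or $t_1$ if there is none. The martingales are equal at each meeting, so
$$|\tilde y_{t_1}-\tilde y'_{t_1}|=\sum_t\mathbf 1[\text{meeting at }t]\,|\tilde y_{\tilde\sigma(t)}-\tilde y'_{\tilde\sigma(t)}|.\tag{3}$$

Condition on a meeting at $t$. Let $\tilde\nu\le\tilde\sigma(t)$ be the end of the first copy's current piece. Given the entire path of either copy, $\tilde\sigma(t)$ is a bounded stopping time for the other. Applying optional stopping to each copy gives
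$$\mathbb E\big[\tilde y_{\tilde\sigma(t)}-\tilde y'_{\tilde\sigma(t)}\mid\text{first copy up to }\tilde\nu\big]=\tilde y_{\tilde\nu}-v_t(h_t).$$
By Jensen's inequality, the term for $t$ in (3) has expectation at least $g_t^2D_t$. The left side has expectation at most $2D'$. This proves (2). The expected total displacement of the pieces is therefore $\sum_tg_tD_t\le4kD'$.

*All rounds.* If the segment has not ended, start another round from the current point, and use at most $L$ rounds. Each round runs between two stopping times that are at most $\tilde\tau$. Since $|\tilde z_t-\tilde z_{t_0}|$ is a submartingale, its expected displacement is at most $2D$. There are at most $T$ pieces in total, and the segment survives $L$ rounds with probability at most $2^{-L}$. Hence
$$V\le 8kLKD+T\delta+T2^{-L}\le\Lambda KD+2T\delta.\qquad\square$$

**Lemma 4.4.** *If a segment contains more than $n$ marked transitions with probability at most $2^{-L}$, then $V\le2nLD+3T2^{-L}$.*

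*Proof.* Let $\tilde\zeta=\max_{t_0\le t\le\tilde\tau}|\tilde z_t-\tilde z_{t_0}|$. Doob's inequality gives $\mathbb E\tilde\zeta\le2^{-L}+\int_{2^{-L}}^1(D/u)\,du\le2^{-L}+LD$. Each increment is at most $2\tilde\zeta$, so $V\le2\min\{n,T\}\,\mathbb E\tilde\zeta+T2^{-L}$. $\square$

Now let the chain be induced by a Markov policy and a transition function $p$ that agrees with the ordering. For $e=(s,a,s')$, mark the transitions from $s$ to $s'$ at the times when the policy plays $a$ in $s$. Let $V_e$ be the variation of the whole chain, from time $0$ to time $H$.

**Lemma 4.5.** *Every entry satisfies $V_e\le\Lambda^{w(e)+3}$.*

*Proof.* We may assume that the initial state is fixed and that $\theta=p(e)>0$. Write $j=j(e)$ and $c=c(e)$.

*The bound in terms of $j$.* Consider a segment of width at most $j-1$. Whenever row $(s,a)$ is played, one of its first $j$ successors is not live, and that successor has probability at least $\theta$. At each step, ending the segment is therefore at least as likely as using $e$ and surviving. It follows that, from any point, another surviving use of $e$ occurs with probability at most $1/2$.

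More than $L$ uses of $e$ require $L$ surviving uses, so they have probability at most $2^{-L}$. Lemmas 4.4 and 4.3 give
$$V_e\le2L^2\Lambda^{S-j+1}+1\le\Lambda^{S-j+4}.$$

*The bound in terms of $c$.* We may assume that $c<S$. Generate the chain by independent random maps of the state space, one for each time. To sample a map, choose a uniformly random pair of states, couple their successors maximally, and sample the other successors independently. Among any $c+1$ states, two play rows with a common successor that has probability at least $\theta$ in both. A map therefore shrinks any given set of more than $c$ states with probability at least $\theta/S^2$.

Divide time into blocks of length $b=S\lceil S^2L/\theta\rceil$, the last of which may be shorter. Call the blocks of one parity *free* and the others *frozen*. Let $\tilde\omega$ be the collection of maps in the frozen blocks. Call $\tilde\omega$ *good* if the composition over each complete frozen block has an image of size at most $c$. In $\lceil S^2L/\theta\rceil$ steps, a larger image fails to shrink with probability at most $2^{-L}$. There are at most $T$ such sub-blocks, so $\tilde\omega$ is good except with probability $T2^{-L}$.

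Given $\tilde\omega$, the process is still a Markov chain, with value functions $v_t^{\tilde\omega}$. At a free time $t$, the conditional probability of $\tilde x_t=s$ depends only on earlier frozen maps. The functions $v^{\tilde\omega}_t$ and $v^{\tilde\omega}_{t+1}$ depend only on later ones. Independence and Jensen's inequality give
$$\mathbb P[\tilde x_t=s]\,|v_{t+1}(s')-v_t(s)|\le\mathbb E\Big[\mathbb P[\tilde x_t=s\mid\tilde\omega]\,|v^{\tilde\omega}_{t+1}(s')-v^{\tilde\omega}_t(s)|\Big].$$
To bound the contribution of free times, it thus suffices to study the conditional chain with only free times marked.

Fix a good $\tilde\omega$. Observe the chain at time $0$, at the start of each free block, and at time $H$. The observed chain has at most $c$ possible states at each intermediate time. Apply Lemma 4.3 to it with all transitions marked, $k_0=0$, and $K=1$. Its expected total variation is at most $\Lambda^c+1$.

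Between two observations, the number of marked transitions of the conditional chain is dominated by a binomial variable with mean $b\theta\le2S^3L$. By the Chernoff bound, it exceeds $n=12S^3L$ with probability at most $2^{-n}\le2^{-L}$. Apply Lemma 4.4 to each such interval, and bound the variation by $T$ when $\tilde\omega$ is not good. The free times contribute at most
$$2nL(\Lambda^c+1)+4T^22^{-L}\le48S^3L^2\Lambda^c+1.$$
Adding the two parities gives $V_e\le\Lambda^{c+3}$. $\square$

*Proof of Theorem 4.2.* Every $p_u=(1-u)p+up'$ with $u\in[0,1]$ agrees with the ordering. Each row of $p'-p$ sums to zero, so
$$\frac{d}{du}\mathbb E f(\tilde x_H)=\sum_{t,s,s'}\mathbb P[\tilde x_t=s]\cdot(p'-p)(s,\pi_t(s),s')\cdot\big(v_{t+1}(s')-v_t(s)\big),$$
where the probabilities and values refer to $p_u$. The coefficient of $p'(e)-p(e)$ has absolute value at most $T$, and at most $V_e/p_u(e)$ when $p_u(e)>0$. Apply Lemma 4.5, integrate over $u$, and maximize over $f$ to obtain (1).

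For the second claim, let $E_k=\{e:w(e)\ge k\}$. If $E_k$ is nonempty, let $e$ be its last element. Some $k$ rows have pairwise disjoint $e$-supports, so together they contain at most $S$ elements of $E_k$. Every other row contains at most $S-k+1$. Hence
$$\sum_ew(e)=\sum_{k=1}^S|E_k|\le\sum_{k=1}^S\big(S+(SA-k)(S-k+1)\big)=\kappa+\frac{S^2(A+1)}2-\frac S3\le\kappa+S^2A.\quad\square$$

### 4.2 Clustering the Models

**Corollary 4.6.** *For $\varepsilon\in(0,1)$, the transition functions can be partitioned into at most*
$$N_\varepsilon=\Lambda^{\kappa+4d}\big(4d^2\varepsilon^{-1}\log(dT/\varepsilon)\big)^d$$
*classes with the following property. Under every Markov policy and at every time $t\le T$, any two members of a class have state distributions within total variation distance $\varepsilon$. For fixed $S,A,\varepsilon$, we have $N_\varepsilon=O((\log T)^{\kappa+5d})$.*

*Proof.* First classify $p$ by an ordering with which it agrees. There are at most $d^d$ choices. Let $\eta_e=\varepsilon/(d\Lambda^{w(e)+3})$. Cover the range of $p(e)$ by $[0,\varepsilon/(dT)]$ and by consecutive intervals whose endpoints have ratio $1+\eta_e$. This takes at most $4\log(dT/\varepsilon)/\eta_e$ intervals. If $p(e)$ and $p'(e)$ share an interval, their term in (1) is at most $\varepsilon/d$. Multiply the counts and use $\sum_e(w(e)+3)\le\kappa+4d$. $\square$

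## 5 Identifying the Model with a Markov Policy

This section constructs a family almost as large as the partition in Corollary 4.6, such that a Markov policy can test membership in *any* subset of it. The main difficulty is that the state must hold both the outcome of an experiment and the memory of earlier ones. To reach the exponent $\kappa$, even the rows that preserve this memory must be uncertain. We resolve the conflict by placing different entries on different scales.

### 5.1 Construction

A *gadget* has three kinds of states.

- **Cells.** There are $G\ge3$ *lanes* of $B$ cells each. A cell $x$ has coordinates $\operatorname{lane}(x)\in\{1,\dots,G\}$ and $\operatorname{pos}(x)\in\{1,\dots,B\}$.
- **Registers.** There are six internal registers, $\mathsf{In},\mathsf{Hit},\mathsf{Park},\mathsf{Out},c_0,c_1$, and $J$ *user registers*.
- **Selectors.** There is one selector for each *destination*, denoted $u_1,\dots,u_K$. The destinations are, in order, the registers, an *exit* state outside the gadget, and the first cells of the lanes.

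In this section, $S=G(B+1)+2J+13$ is the size of the gadget. Cells and registers are called *stores*.

**Nominal transitions.** In a store, action $0$ *stays* and every other action *advances*. A cell advances to the next cell of its lane. Registers and last cells advance to $u_1$. At $u_i$, action $0$ leads to $u_{i+1}$ if $i<K$, and all remaining choices lead to destination $i$.

A process that arrives at $u_1$ at time $t$ can occupy $u_i$ on that pass only at time $t+i-1$. A Markov policy can therefore *route* arrivals to a different destination for each arrival time.

**Jumps.** Uncertainty enters through a set $E$ of *jumps*. These are entries $e=(s,a,s')$ in which $s$ and $s'$ are cells of different lanes. Each jump has a *tier* $\gamma(e)$ and a *scale* $\theta_e$, defined using an integer $R\ge64S^4$. We use two designs.

- In the *graded design*, $E$ contains all such entries, and
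$$\gamma(e)=\begin{cases}\operatorname{lane}(s')&a\ne0,\\ \max\{\operatorname{lane}(s),\operatorname{lane}(s')\}&a=0,\end{cases}\qquad\theta_e=R^{-(\gamma(e)-1)B-\operatorname{pos}(s')}.$$
- In the *flat design*, $G=3$ and $E$ is a set of entries from lane 2 to lane 1 with $a\ne0$. Here $\gamma(e)=1$ and $\theta_e=1/R$.

A transition function is *admissible* if $p(e)\in[\theta_e,8\theta_e]$ for each $e\in E$ and the remaining probability in each row goes to the nominal successor. Each step is then a jump with probability at most $8S/R$.

A cell is *safe* for $e=(s,a,s')$ if its lane exceeds $\gamma(e)$ and differs from $\operatorname{lane}(s)$. The other cells are *open*. Let $b(e)$ be the number of safe cells.

**Routines.** A *routine* is a finite sequence of decision rules that does not depend on $p$. We specify the intended distribution of its final state for certain initial stores. It *fixes* a store if it should end where it started. It has *error* $\delta$ if each specified distribution is achieved within total variation distance $\delta$. Errors add under concatenation. Stores stay unless we say otherwise.

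**Proposition 5.1.** *In each case below, there is a family $\mathcal P$ of admissible transition functions with the following property. For every $\mathcal C\subseteq\mathcal P$ and user register $X$, some routine sends $X$ to $\mathsf{Out}$ if $p\in\mathcal C$, fixes $X$ if $p\in\mathcal P\setminus\mathcal C$, and fixes the other user registers. Its length is $o(T)$ and its error is $o(1)$, uniformly in $\mathcal C$ and $p$.*

*(a) In the graded design with $G,B,J,A$ fixed, $|\mathcal P|=\Theta((\log T)^W)$ for some $W\ge(3A-1)((G-3)B)^3/6$.*

*(b) In a flat design with $J=1$ and $B\le(\log T)^{1/3}$, we have $\log|\mathcal P|=\Omega(\min\{B^3A\log\log T,\log T\})$. All estimates in this case are uniform in $B$ and $A\ge2$.*

### 5.2 Moving, Probing, and Amplifying

The proof of Proposition 5.1 uses three routines.

**Lemma 5.2.** *Let $x\ne y$ be stores, at least one of which is a register. A routine $\mathrm{Move}(x,y)$ of length at most $S$ sends $x$ to $y$ and fixes all other stores, with error $O(S^2/R)$.*

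*Proof.* The error covers all trajectories that contain a jump, so consider nominal transitions. If both stores are registers, advance $x$ once and route the arrival to $y$.

Otherwise, suppose that the cell's lane is destination $i$. Advance this lane for $B+i$ steps and route all arrivals back to it. This rotates a cycle of length $B+i$ once, so it fixes every cell. If $x$ is the cell, route the arrival that started at $x$ to $y$ instead. It gets there in time because registers precede lanes. If $y$ is the cell, advance $x$ in the step in which the trajectory from $y$ leaves the lane. $\square$

**Lemma 5.3.** *For each $e\in E$, a routine $\mathrm{Probe}(e)$ of length $O(S^2)$ sends $\mathsf{In}$ to $\mathsf{Hit}$ with probability $p(e)$ and returns it to $\mathsf{In}$ otherwise. It fixes the other registers and the cells that are safe for $e$. Its error is $O(S^4\theta_e/R)$.*

*Proof.* Write $e=(s,a,s')$, $\gamma=\gamma(e)$, $\theta=\theta_e$, and $F=2(S+1)B$. Let $y_1=s',y_2,\dots,y_h$ be the cells from $s'$ to the end of its lane. The routine has four phases.

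1. Advance $\mathsf{In}$ once and route the arrival to the lane of $s$. The phase ends when it gets there.
2. For $F$ steps, advance every open cell except $s$.
3. For $h+1$ steps, advance $y_1,\dots,y_h$. In the first of these steps, play $a$ in $s$. Route the arrival at $u_1$ after the last step to $\mathsf{Hit}$.
4. For $F$ steps, advance every open cell. Then wait $K$ steps.

All other arrivals are routed to $\mathsf{In}$. We analyze the graded design. In the flat design, there are no jumps into or out of safe cells and none in phase 3 except from $s$ in its first step, so the same estimates hold.

*Memory and termination.* The other registers never move. A jump into a safe cell has scale at most $R^{-\gamma B-1}\le\theta/R$, and so does a jump out of a safe cell under action $0$. Such jumps have total probability $O(S^3\theta/R)$.

Say that the process *lingers* if it remains in advancing cells throughout the $F$ steps of phase 2 or phase 4. This requires a jump in each of $2(S+1)$ windows of length $B$. For each phase, its probability is at most
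$$(8SB/R)^{2(S+1)}\le R^{-S-1}\le\theta/R.$$
Outside these events, safe cells are fixed, and a process started at $\mathsf{In}$ ends at $\mathsf{In}$ or $\mathsf{Hit}$.

*Lower bound on a hit.* The trajectory whose only jump is $e$, in the first step of phase 3, ends at $\mathsf{Hit}$. Its probability is $p(e)(1-O(S^3/R))$.

*Upper bound on a hit.* A hit requires being at $y_h$ after step $h$ of phase 3. In that phase, $y_1$ has no nominal predecessor, and the only nominal predecessor of $y_i$ for $i\ge2$ is $y_{i-1}$. A hit therefore requires a jump to $y_i$ in step $i$, for some $i\le h$.

Call the process *stray* if it is in a cell that the jump-free trajectory does not occupy at that time. Suppose first that it is not stray before step $i$. If $i=1$, the required jump is $e$, which contributes at most $p(e)$. If $i\ge2$, the jump leaves the lane of $s$ under action $0$ and lands beyond $s'$, so its scale is at most $\theta/R$.

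For a stray process, there are two cases.

- Suppose that $\gamma=\operatorname{lane}(s')$. Being stray requires an earlier jump, which has probability $O(S^3/R)$. A jump to $y_i$ then has probability at most $8\theta$.
- Otherwise, $a=0$ and $\gamma=\operatorname{lane}(s)$. Being stray requires lingering, a jump into a safe cell, or a jump out of $s$ under action $0$. These have total probability $O(S^3R^{-(\gamma-1)B-1})$. A jump to $y_i$ then has probability at most $8R^{-\operatorname{pos}(s')}$.

Both products are $O(S^3\theta/R)$. Summing over $i\le h\le S$ completes the proof. $\square$

The error of a probe is much smaller than its hit probability, so we can afford many repetitions. The next lemma gains a factor of $k$ in resolution from each safe cell.

**Lemma 5.4.** *Let $e\in E$ have $b=b(e)\ge1$. Let $k\ge2$, $\delta\in(0,1/4]$, $q\in[\theta_e,8\theta_e]$, and $Z=22\exp(3kb)\delta^{-6}$. Some routine sends $\mathsf{In}$ to one of $\mathsf{In},\mathsf{Hit}$ if $p(e)\le q$, and to the other if $p(e)\ge q\exp(k^{-b})$. It fixes $\mathsf{Park}$, $\mathsf{Out}$, and the user registers. Its length is $O(S^2Z/\theta_e)$, and its error is $\delta+O(S^4Z/R)$.*

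*Proof.* Name the safe cells $c_2,\dots,c_{b+1}$. Trial $0$ is $\mathrm{Probe}(e)$. For $0\le i\le b+1$, define trial $i+1$ as follows, with $n_i$ chosen below.

> Repeat $n_i$ times: trial $i$, then $\mathrm{Move}(\mathsf{Hit},c_i)$. Finish with $\mathrm{Move}(\mathsf{In},\mathsf{Hit})$ and $\mathrm{Move}(c_i,\mathsf{In})$.

For $i=0$, execute $\mathrm{Move}(\mathsf{Hit},c_0)$ only once, after the last probe. This suffices because probes fix $\mathsf{Hit}$.

First assume that moves and probes are exact. Trial $i$ fixes $c_i,\dots,c_{b+1}$. It sends $\mathsf{In}$ to $\mathsf{Hit}$ with some probability $\xi_i$, and to $\mathsf{In}$ otherwise, where
$$\xi_0=p(e),\qquad\xi_{i+1}=(1-\xi_i)^{n_i}.$$

Put $k_i=k$ for $i<b$ and $k_b=\log(2/\delta^2)$. Starting from $l_0=q$ and $\eta_0=k^{-b}$, define for $0\le i\le b$
$$n_i=\Big\lceil\frac{k_i}{-\log(1-l_i)}\Big\rceil,\quad g_i=-n_i\log(1-l_i),\quad\eta_{i+1}=k_i\eta_i,\quad l_{i+1}=\exp(-g_i-\eta_{i+1}).$$
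Since $l_i\le1/2$, we have $g_i\in[k_i,k_i+1]$.

We claim that $\xi_i\le l_i$ under one hypothesis and $\xi_i\ge l_i\exp(\eta_i)$ under the other, with the roles alternating. This holds for $i=0$. If $\xi_i\le l_i$, then $\xi_{i+1}\ge\exp(-g_i)=l_{i+1}\exp(\eta_{i+1})$. If $\xi_i\ge l_i\exp(\eta_i)$, Bernoulli's inequality gives $1-\xi_i\le(1-l_i)^{1+\eta_i}$. In that case, $\xi_{i+1}\le\exp(-g_i-g_i\eta_i)\le l_{i+1}$, which proves the claim.

We have $\eta_b=1$, $\eta_{b+1}=k_b$, and $l_{b+1}\le\delta/2$. Take $n_{b+1}=\lceil\delta/(2l_{b+1})\rceil\le\delta/l_{b+1}$. Then $\xi_{b+2}\ge1-\delta$ under one hypothesis and $\xi_{b+2}\le\exp(-1/\delta)\le\delta$ under the other. Trial $b+2$ is the required routine.

For $i\le b$, we have $n_i\le(k_i+1)/l_i$. The number of probes is therefore at most
$$q^{-1}\big[(k+1)\exp(k+2)\big]^b(k_b+1)\exp(2k_b+1)\le Z/q.$$
The same calculation without $n_0$ shows that each trial $i\ge1$ is called at most $Z$ times. There are thus $O(SZ)$ moves. Lemmas 5.2 and 5.3 give the stated length and error. $\square$

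*Proof of Proposition 5.1.* For an integer $k\ge2$, let $\mathcal P$ contain all choices of
$$p(e)\in\big\{\theta_e(1+2k^{-b(e)})^i:0\le i<k^{b(e)}\big\},\qquad e\in E.$$
These values are admissible, and consecutive ones have ratio at least $\exp(k^{-b(e)})$. The family has size $N=k^W$, where $W=\sum_{e\in E}b(e)$.

At most $2|E|$ tests from Lemma 5.4 decide whether $p\in\mathcal P$ equals a given candidate. The routine first moves $X$ to $\mathsf{In}$. It then processes each candidate in $\mathcal C$ as follows.

1. Run the candidate's tests. After each test, move the inconsistent outcome to $\mathsf{Park}$, and then the consistent outcome to $\mathsf{In}$ if it is not already there.
2. Move $\mathsf{In}$ to $\mathsf{Out}$, and then $\mathsf{Park}$ to $\mathsf{In}$.

Finally, it moves $\mathsf{In}$ to $X$. With $Z$ evaluated at $\max_eb(e)$, its length and error are, respectively,
$$O\big(|E|NS^2Z/\min_e\theta_e\big)\quad\text{and}\quad O\big(|E|N(\delta+S^4Z/R)\big).\tag{4}$$

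(a) Take $k=\lfloor\log T/(20S^2)\rfloor$, $\delta=\exp(-k)$, and $R=2^{8kS}$. Then $Z\le22\exp(4kS)$, each $\theta_e\ge R^{-S}$, and $N$ is polylogarithmic in $T$. By (4), the length is $O(\sqrt T)$ and the error is $o(1)$.

Tier $\gamma$ has $(A-1)(G-1)B^2$ jumps with $a\ne0$ and $2(\gamma-1)B^2$ jumps with $a=0$. Each has at least $(G-\gamma-1)B$ safe cells. Summing over $\gamma<G$ gives
$$W\ge B^3(G-1)(G-2)\Big[\frac{(A-1)(G-1)}2+\frac{G-3}3\Big]\ge\frac{3A-1}6\big((G-3)B\big)^3.$$

(b) Here $b(e)=B$. Take $k=\lfloor\sqrt{\log T}\rfloor$, $\delta=T^{-1/15}$, $R=\lceil\sqrt T\rceil$, and
$$|E|=\min\Big\{B^2(A-1),\ \Big\lfloor\frac{\log T}{30B\log k}\Big\rfloor\Big\}.$$
Then $N\le T^{1/30}$ and $Z=T^{2/5+o(1)}$, while $S$ and $|E|$ are $T^{o(1)}$. By (4), the length is at most $T^{14/15+o(1)}$ and the error is at most $T^{-1/30+o(1)}$. Finally, $\log N=B|E|\log k$ has the stated order. $\square$

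## 6 Number of Training Models

We now combine the two preceding sections. Below, $S_0$ is a sufficiently large absolute constant.

**Theorem 6.1.** *Fix $S\ge S_0$, $A\ge2$, and $\varepsilon\in(0,1/2)$. For all sufficiently large $T$,*
$$(\log T)^{\kappa^-}\le n^\star(S,A,T,\varepsilon)\le(\log T)^{\kappa^+}.$$
*The upper bound holds for every $S$ and is achieved by an optimal policy of the training MMDP.*

**Theorem 6.2.** *Fix $\varepsilon\in(0,1/2)$. For sufficiently large $T$, uniformly over $S_0\le S\le T$ and $2\le A\le T$,*
$$\log n^\star(S,A,T,\varepsilon)=\Theta\big(\min\{S^3A\log\log T,\ \log T\}\big).$$

*Proof of Theorems 6.1 and 6.2.*

*Upper bounds.* Apply Corollary 4.6 with accuracy $\varepsilon/3$, and choose one representative from each class. Replacing transition functions by their representatives changes every return by at most $\varepsilon/3$. After the replacement, the state-action probabilities depend only on the policy and the class. The empirical distribution $\tilde\lambda$ of the training models therefore satisfies
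$$\max_{\pi\in\Pi}|\rho^{\tilde\lambda}(\pi)-\rho^\lambda(\pi)|\le\frac{2\varepsilon}3+\frac1T\sum_{t,s,a}\sum_{\mathcal C}\Big|(\mathbb E^{\tilde\lambda}-\mathbb E^\lambda)\big[\mathbf 1[p^{\tilde m}\in\mathcal C]\,r_t^{\tilde m}(s,a)\big]\Big|,$$
where $\mathcal C$ ranges over the classes. Each summand has expectation at most $\sqrt{\lambda(\mathcal C)/n}$. By the Cauchy–Schwarz inequality, the last term has expectation at most $SA\sqrt{N_{\varepsilon/3}/n}$.

For $n\ge9S^2A^2N_{\varepsilon/3}/\varepsilon^2$, the expected maximum deviation is at most $\varepsilon$. The training return of a fixed optimal policy is unbiased, so the training optimum has expected loss at most $\varepsilon$. This proves the upper bound in Theorem 6.1.

If $S^3A\log\log T\le\log T$, then $S,A\le\log T$, and the same bound gives $\log n^\star=O(S^3A\log\log T)$. In all cases, Hoeffding's inequality over the $A^{ST}$ policies gives $n^\star=O(ST\log A/\varepsilon^2)$. Together, these prove the upper bound in Theorem 6.2.

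*Lower bounds.* Take a gadget with one user register $X$, which is the initial state. Add its exit and two absorbing states, $\mathsf{Win}$ and $\mathsf{Lose}$. Any remaining states are unreachable. The reward is $1$ in $\mathsf{Win}$ and $0$ elsewhere.

A model is a pair $(p,y)\in\mathcal P\times\{0,1\}$, with $\mathcal P$ from Proposition 5.1. At the exit, action $a$ leads to $\mathsf{Win}$ if $\mathbf 1[a\ne0]=y$, and to $\mathsf{Lose}$ otherwise. For $\phi\colon\mathcal P\to\{0,1\}$, let $\lambda_\phi$ be uniform on the models $(p,\phi(p))$.

Some Markov policy has return $1-o(1)$ under $\lambda_\phi$. For $y=0$ and then $y=1$, it runs the routine for $\mathcal C=\phi^{-1}(y)$, routes $\mathsf{Out}$ to the exit, and plays $y$ there.

On the other hand, every policy satisfies $\rho^{(p,0)}(\pi)+\rho^{(p,1)}(\pi)\le1$. Indeed, the two processes can be coupled to coincide through the choice of action at the exit, and at most one of them wins. Now choose $\phi$ uniformly at random. Given the sample, the label of each unseen $p$ is a fair bit independent of the learner's output. The expected return of any learner is thus at most $1/2+n/(2|\mathcal P|)$. It follows that
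$$n^\star\ge(1-2\varepsilon-o(1))\,|\mathcal P|.$$

For Theorem 6.1, use Proposition 5.1(a) with $G=\lfloor\sqrt S\rfloor$ and $B=G-2$. The construction has $G^2-G+18\le S$ states, and $(G-3)B=S-O(\sqrt S)$. Hence $W>\kappa^-$ when $C$ is large enough.

For Theorem 6.2, use Proposition 5.1(b) with $B=\min\{\lfloor(S-21)/3\rfloor,\lfloor(\log T)^{1/3}\rfloor\}$. $\square$

The upper bound controls all Markov policies simultaneously, so it also bounds the expected gap between the training and test returns of CADP. The lower bound applies to every learner, so no change of optimizer or regularizer can remove it.

## 7 Computational Complexity

The same tools show how far the local guarantee of CADP can be strengthened. We use the Exponential Time Hypothesis (ETH) in its sparse form [17]: no deterministic algorithm decides 3SAT with $n$ clauses in time $2^{o(n)}$.

**Theorem 7.1.** *Fix $\varepsilon\in(0,1/2)$, $A\ge2$, and $S$. Let $I$ be the input size.*

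*(a) An $\varepsilon$-optimal Markov policy can be computed in time $\exp((\log T)^{\kappa^+})\cdot\mathrm{poly}(I)$.*

*(b) Assume ETH, and let $S$ be sufficiently large in terms of $\varepsilon$. No deterministic algorithm distinguishes $\rho^\star\ge1-\varepsilon$ from $\rho^\star\le\varepsilon$ in time $\exp((\log T)^{\kappa^-/8})\cdot\mathrm{poly}(I)$.*

A Markov policy can be evaluated in polynomial time. Under ETH, part (b) therefore rules out any given constant approximation ratio in polynomial time, already with two actions and a fixed state space. This includes CADP run for polynomially many iterations.

Part (b) uses two gadgets as the provers of a two-prover game. A random mask prevents them from communicating through the state, and a random delay limits communication through the clock.

A *Label Cover* instance is a bipartite graph with a partial map $f_{uv}\colon\Sigma\to\Sigma$ on each edge, where $\Sigma=\{0,1\}^\ell$. Labels $\alpha$ at $u$ and $\beta$ at $v$ satisfy the edge if $f_{uv}(\alpha)=\beta$. The *value* is the largest fraction of edges that one labeling satisfies.

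**Theorem 7.2** (Moshkovitz and Raz [18]). *For every $\zeta>0$, there are a constant $\ell$ and a polynomial-time reduction from 3SAT with $n$ clauses to Label Cover instances of size $n^{1+o(1)}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\zeta$.*

*Proof of Theorem 7.1.*

(a) Group the models by the classes of Corollary 4.6 with accuracy $\varepsilon/4$. Replace each group by one model with the group's total weight, its mean rewards, and the transition function of any member. Returns are linear in rewards, so each changes by at most $\varepsilon/4$. At most $N=O((\log T)^{\kappa+5d})$ models remain.

A policy prefix affects the future only through the joint distribution of the model and the current state. This is the vector of adjustable weights in [1, 2], and it has at most $NS$ coordinates. Divide its range into boxes of side $\varepsilon/(2TNS)$. Going forward in time, extend each stored prefix by all $A^S$ decision rules. In each box, keep only a prefix with the largest accumulated reward.

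Replacing a prefix by the one kept in its box loses at most $\varepsilon/(2T)$ under any continuation. The best final policy is therefore $\varepsilon/2$-optimal for the reduced MMDP and $\varepsilon$-optimal for the original. There are $\exp(O(N\log T))$ boxes, which gives the stated time.

(b) Put $c=16/\varepsilon^2$, and apply Theorem 7.2 with $\zeta=\varepsilon/c$.

*Construction.* Take two graded gadgets with $G=\lfloor\sqrt{S/2}\rfloor$ and $B=G-2$. The first has one user register, which is the initial state. The second has user registers $X_x$ for $x\in\Sigma$. Each exit is the root of a deterministic binary tree, in which $\ell$ successive actions, read as zero or nonzero, spell a word in $\Sigma$. Add delay states $Y_x$ for $x\in\Sigma$, and add $\mathsf{Win}$ and $\mathsf{Lose}$ with the rewards of Section 6. This uses $2(G^2-G)+O(2^\ell)\le S$ states when $S$ is large.

Choose $T$ large enough that the vertices on each side can be assigned distinct members of the corresponding family from Proposition 5.1(a). Both families have the same exponent $W$, so $\log T=n^{(1+o(1))/W}$ suffices. The distribution $\lambda$ is uniform over triples $(u,v,y)$, where $(u,v)$ is an edge and $y\in\Sigma$. Model $(u,v,y)$ is defined as follows.

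- The gadgets use the transition functions assigned to $u$ and $v$, respectively.
- Completing $\alpha$ in the first tree leads to $Y_x$, where $x=y\oplus f_{uv}(\alpha)$. It leads to $\mathsf{Lose}$ if $f_{uv}(\alpha)$ is undefined.
- Under every action, $Y_x$ moves to $X_x$ with probability $c/T$ and stays otherwise.
- Completing $y'$ in the second tree leads to $\mathsf{Win}$ if $y'=y$, and to $\mathsf{Lose}$ otherwise.

*Completeness.* Suppose that a labeling satisfies all edges. For each $\alpha$ in turn, use Proposition 5.1 to select the vertices $u$ labeled $\alpha$, route $\mathsf{Out}$ to the exit, and spell $\alpha$. This takes $o(T)$ steps. Then wait until time $\lceil\varepsilon T/2\rceil$. The delay has mean $T/c$, so it exceeds $\varepsilon T/4$ with probability at most $\varepsilon/4$.

Next, for each pair $(x,\beta)$, select from $X_x$ the vertices $v$ labeled $\beta$, and spell $x\oplus\beta$. This word equals $y$. For large $T$, the return is at least
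$$(1-\varepsilon/4-o(1))(1-\varepsilon/2-o(1))\ge1-\varepsilon.$$

*Soundness.* Suppose that the value is at most $\zeta$, and fix a Markov policy $\pi$. The probability $P_u(\alpha)$ of completing $\alpha$ in the first tree depends on the model only through $u$. Let $Q_{t,x,v}(y')$ be the probability of completing $y'$ in the second tree when starting from $X_x$ at time $t$. It does not depend on the earlier history, because $\pi$ is Markov.

Whenever the delay begins, it ends at any given time with probability at most $c/T$. Summing over those $\alpha$ for which $f_{uv}(\alpha)$ is defined, and substituting $x=y\oplus f_{uv}(\alpha)$, gives
$$\rho^\lambda(\pi)\le\frac cT\sum_{t=1}^T2^{-\ell}\sum_{x\in\Sigma}\mathbb E_{(u,v)}\Big[\sum_\alpha P_u(\alpha)\,Q_{t,x,v}\big(x\oplus f_{uv}(\alpha)\big)\Big].$$
For fixed $(t,x)$, label each $u$ according to $P_u$. Independently label each $v$ by $x\oplus y'$, with $y'$ drawn from $Q_{t,x,v}$. Assign any missing probability arbitrarily. The expectation above is at most the mean fraction of edges satisfied by this labeling, which is at most $\zeta$. Thus $\rho^\lambda(\pi)\le c\zeta=\varepsilon$.

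*Running time.* Since $(G-3)B=S/2-O(\sqrt S)$, we have $W>1$ and $W\ge\kappa^-/8+1$ when $S$ and $C$ are large enough. The MMDP has rational data and can be constructed in time $\mathrm{poly}(T)=2^{o(n)}$. Also, $(\log T)^{W-1}=o(n)$. The excluded algorithm would therefore decide 3SAT in time $2^{o(n)}$. $\square$

## 8 Conclusion and Limitations

For a fixed state and action space, Markov policies can distinguish only polylogarithmically many transition functions. There is also a family of nearly that size on which they can realize every labeling. These facts determine the leading term $(3A-1)S^3/6$ of the exponent in the number of training models. Under ETH, they also show that approximate planning has quasi-polynomial complexity.

The results are asymptotic and concern worst-case distributions. They do not predict how many models suffice for a particular posterior, such as those in the experiments of [1]. Two gaps remain. The learning exponents differ by a factor of $1+O(S^{-1/2})$. The planning exponents differ asymptotically by a factor of eight, because our reduction divides the states between two provers.
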